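\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,enumerate}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{AR(1) sequences with random coefficients: An exact condition for regeneration, and estimation of the coefficient law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider the recursion $X_n=\rho_nX_{n-1}+\epsilon_n$, driven by i.i.d.\ invertible affine maps with no common fixed point. We show that, for some initial law, $\{X_n\}$ splits into one-dependent cycles of finite mean length if and only if it has a stationary law $\pi$ and some $n$-step transition probability has a Lebesgue absolutely continuous component on a set of positive $\pi$-measure. We also give exact conditions for i.i.d.\ cycles and for Harris recurrence. No moments are assumed, and $\rho_1$ and $\epsilon_1$ may be dependent. The main step is that regeneration never takes place with a singular continuous law, even in the null recurrent case. Moreover, a stationary solution with a singular marginal is never strongly mixing. Finally, whether or not it regenerates, one path of a stable recursion determines the joint law of $(\rho_1,\epsilon_1)$, and we estimate this law strongly consistently.
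\end{abstract}

\section{Introduction}
We study real sequences generated by
\begin{equation}\label{model}
X_n=\rho_nX_{n-1}+\epsilon_n,\qquad n\ge1,
\end{equation}
where the pairs $(\rho_n,\epsilon_n)$ are drawn from a law $\mu$ on $\R^2$, independently of each other and of $X_0$. This is the first order random coefficient autoregression; see \cite{BDM} for its general theory. Athreya, Saha and Srivastava \cite[Theorem 3]{ASS} proved that it is Harris recurrent and regenerative if $\Pb(\rho_1=0)=0$, $\E\log|\rho_1|<0$, $\E\log^+|\epsilon_1|<\infty$, and
\begin{equation}\label{old}
\Pb(\rho_1x+\epsilon_1\in\cdot)\ge\phi(\cdot),\qquad c\le x\le d,
\end{equation}
for a nonzero measure $\phi$ and an interval $[c,d]$, $c<d$, charged by $\phi$ and by the limit law of $X_n$. For independent $\rho_1$ and $\epsilon_1$, they used this to estimate the two characteristic functions.

Other sufficient conditions for Harris recurrence or irreducibility are given by Athreya and Pantula \cite{AP} for constant $\rho_1$, and in \cite[Section 2.2]{BDM}. The most general result we know is due to Alsmeyer \cite{Al}. For random Lipschitz maps that contract on average, he characterized positive Harris recurrence on an absorbing set by non-singularity of the transition probabilities with respect to a reference measure, which may be taken to be the stationary law. The stationary law of \eqref{model} is often singular. So this leaves open whether $\{X_n\}$ can regenerate on a fractal set, with no smoothness in the sense of Lebesgue measure. We prove that it cannot, and obtain necessary and sufficient conditions for regeneration in terms of Lebesgue measure.

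Given finite random times $0=T_0\le T_1<T_2<\cdots$, possibly defined on an enlarged probability space, let $\eta_j=(T_{j+1}-T_j,\,(X_k)_{T_j\le k<T_{j+1}})$ be the $j$th cycle. We call $\{X_n\}$ \emph{one-dependent regenerative} if the times can be chosen so that $\{\eta_j\}_{j\ge0}$ is one-dependent and $\{\eta_j\}_{j\ge1}$ is stationary. We call it \emph{regenerative}, as in \cite{ASS}, if moreover the cycles are independent. In either case we add \emph{positive recurrent} when $\E(T_2-T_1)<\infty$, and the law of $X_{T_1}$ is the \emph{regeneration law}. The $T_j$ need not be stopping times.

Section 2 shows that a regeneration law has no singular continuous part, and that a singular limit law rules out strong mixing. Section 3 contains the main result, Theorem \ref{main}, which decides when each kind of positive recurrent regeneration occurs and from which initial laws. It also treats infinite invariant measures. In Section 4 we estimate the joint law $\mu$ without assuming regeneration or independence of $\rho_1$ and $\epsilon_1$.

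\section{Limit distribution and regeneration law of $X_n$}
We write $|A|$ for the Lebesgue measure of $A$. The words absolutely continuous and singular refer to this measure unless another is named. Put
\[
\Pi_0=1,\qquad \Pi_n=\rho_1\cdots\rho_n,\qquad Z_n=\sum_{k=1}^n\Pi_{k-1}\epsilon_k .
\]
The $n$-step transition probability $P^n(x,\cdot)$ is the law of $Z_n+\Pi_nx$. We use three conditions.
\begin{enumerate}
\item[(A1)] $\Pb(\rho_1=0)=0$.
\item[(A2)] $\Pb(\rho_1z+\epsilon_1=z)<1$ for every $z\in\R$.
\item[(A3)] $\sum_{k\ge1}|\Pi_{k-1}\epsilon_k|<\infty$ a.s.
\end{enumerate}
When (A1) fails, the sequence regenerates at the zeros of $\{\rho_n\}$ \cite[Theorem 4]{ASS}. When (A2) fails, the model reduces to $X_n-z=\Pi_n(X_0-z)$. The logarithmic conditions of \cite{ASS} imply (A3). The following is known; see Goldie and Maller \cite[Theorem 2.1]{GM} and Alsmeyer, Iksanov and R\"osler \cite[Proposition 1.1 and Theorem 1.3]{AIR}.

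\begin{theorem}[\cite{GM,AIR}]\label{known}
Let (A1) and (A2) hold.
\begin{enumerate}[(a)]
\item If (A3) holds, then $\Pi_n\to0$ a.s. The law $\pi$ of $X_\infty=\lim Z_n$ is non-atomic, and is either absolutely continuous or singular.
\item If (A3) fails, then $|Z_n|\to\infty$ in probability.
\end{enumerate}
\end{theorem}

In case (a), $X_n$ converges in law to $\pi$ for every $X_0$. Extending the coefficients to negative times gives a stationary solution $\{X_n^*\}$. It is a function of an i.i.d.\ sequence and hence ergodic. Since $X_n-X_n^*=\Pi_n(X_0-X_0^*)\to0$, for every initial law we have
\begin{equation}\label{erg}
L_n:=\frac1n\sum_{k=1}^n\delta_{(X_{k-1},X_k)}\longrightarrow\pi(dx)P(x,dy)\quad\text{weakly, a.s.}
\end{equation}
In case (b), $|X_n|\to\infty$ in probability for every initial law. Indeed, for fixed $x$ the pairs $(\rho_n,\epsilon_n+\rho_nx-x)$ satisfy (A1) and (A2) and have partial sums $Z_n+\Pi_nx-x$. If they satisfied (A3), then $Z_n$ would converge by (a). So (b) applies to them.

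The next theorem is the source of all the necessity statements in Section 3. It needs no stability assumption.

\begin{theorem}\label{rigid}
Let (A1) hold and let $X_0$ be arbitrary. Suppose that $T<T'$ are finite random times such that $X_T$ and $X_{T'}$ are independent with the same law $\nu$. Then $\nu$ has no singular continuous part.
\end{theorem}

For the stationary sequence, much less than independence is enough. Let
\[
\alpha(n)=\sup_{A,B}\big|\Pb(X_0^*\in A,\,X_n^*\in B)-\pi(A)\pi(B)\big|.
\]

\begin{theorem}\label{mixing}
Let (A1)--(A3) hold. If $\pi$ is singular, then $\alpha(n)$ does not tend to $0$. Thus a strongly mixing stationary solution has a marginal density.
\end{theorem}

Non-mixing examples with constant $\rho_1$ and Bernoulli $\epsilon_1$ are classical; see Andrews \cite{An}. Theorem \ref{mixing} is proved in the appendix.

Both proofs attach to each point a record of how a singular measure looks near it. The dynamics can increase this record only by a bounded amount, whereas the records of two independent points are unboundedly far apart. Fix a nonzero finite measure $\sigma$ that is singular and non-atomic. With $I$ ranging over compact intervals of positive length, define
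\[
D_r(x)=\inf\Big\{\frac{\sigma(I)}{|I|}:x\in I,\ |I|\le r\Big\},\qquad \xi_s(x)=\log D_{e^{-s}}(x),\quad s\in\R.
\]
The function $D_r$ is finite. It is an infimum of the continuous functions $x\mapsto\sigma([x-u,x+v])/(u+v)$, so it is Borel. An interval $I\ni x$ with $r'<|I|\le r$ has a subinterval of length $r'$ containing $x$. Therefore
\begin{equation}\label{scale}
D_r(x)\le D_{r'}(x)\le(r/r')D_r(x),\qquad 0<r'<r.
\end{equation}
So for $x$ in $G=\{D_1>0\}$ the function $s\mapsto\xi_s(x)$ is finite and $1$-Lipschitz, and for other $x$ it is identically $-\infty$.

We use the differentiation theorem in the following form. If $\tau$ is locally finite and non-atomic, then for $\sigma$-a.e.\ $x$ we have $\sigma(I)>0$ for all $I\ni x$, and
\begin{equation}\label{diff}
\lim_{I\ni x,\ |I|\to0}\tau(I)/\sigma(I)\quad\text{exists in }[0,\infty).
\end{equation}
To see this, take an increasing homeomorphism of $\R$ that carries $\sigma+\tau+dx$ to Lebesgue measure, and apply Lebesgue's theorem to the densities of the images of $\sigma$ and $\tau$. The choice $\tau=dx$ gives $\sigma(G^c)=0$.

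The first lemma is in the spirit of Mattila \cite{Ma}, who derived absolute continuity from homogeneity of densities on the line.

\begin{lemma}\label{sep}
Let $s_k\to\infty$ and $b_k\in\R$. Then $\sup_k|\xi_{s_k}(x)-b_k|=\infty$ for $\sigma$-a.e.\ $x$.
\end{lemma}

\begin{proof}
Suppose not. Since $\sigma$ is singular, there are $M<\infty$ and a compact set $E$ with $\sigma(E)>0$ and $|E|=0$ such that, with $r_k=e^{-s_k}$,
\[
e^{b_k-M}\le D_{r_k}(x)\le e^{b_k+M},\qquad x\in E,\ k\ge1.
\]
Let $E_k$ be the closed $r_k$-neighbourhood of $E$. Each $x\in E$ lies in an interval $I\subset E_k$ with $\sigma(I)<2e^{b_k+M}|I|$. As $\sigma$ is non-atomic, we may shift $I$ slightly so that $x$ is an interior point. A minimal finite subcover of $E$ by the interiors of these intervals covers no point more than twice. Hence
\[
\sigma(E)\le4e^{b_k+M}|E_k|.
\]
Now cut each bounded component of $E^c$ at its midpoint. This exhibits $E_k\setminus E$, up to a countable set, as a disjoint union of intervals of length at most $r_k$, each with an endpoint in $E$. The lower bound on $D_{r_k}$ at these endpoints, together with $|E|=0$, gives
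\[
\sigma(E_k\setminus E)\ge e^{b_k-M}|E_k|\ge\tfrac14e^{-2M}\sigma(E).
\]
But $E$ is closed and $r_k\to0$, so the left side tends to $0$. This is a contradiction.
\end{proof}

\begin{lemma}\label{transport}
Let $g$ be an invertible affine map or, more generally, a $C^1$ diffeomorphism of $\R$. For $\sigma$-a.e.\ $x$,
\[
\lim_{s\to\infty}\big[\xi_{s-\log|g'(x)|}(g(x))-\xi_s(x)\big]\quad\text{exists in }[-\infty,\infty).
\]
In particular, $\sup_{s\ge0}[\xi_s(g(x))-\xi_s(x)]<\infty$ for $\sigma$-a.e.\ $x$.
\end{lemma}

\begin{proof}
Apply \eqref{diff} to $\tau(A)=\sigma(g(A))$. Take $x\in G$ at which it holds, call the limit $p$, and put $a=|g'(x)|$. As $I$ shrinks to $x$,
\[
\frac{\sigma(g(I))}{|g(I)|}=\Big(\frac pa+o(1)\Big)\frac{\sigma(I)}{|I|}.
\]
The infimum of the left side over all $I\ni x$ with $|g(I)|\le ar$ is $D_{ar}(g(x))$. For fixed $\delta\in(0,1)$ and small $r$, this family contains every $I\ni x$ with $|I|\le(1-\delta)r$, and all its members have $|I|\le(1+\delta)r$. By \eqref{scale}, $D_{ar}(g(x))/D_r(x)\to p/a$. This proves the first assertion. The second follows from the first and the Lipschitz property.
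\end{proof}

\begin{proof}[Proof of Theorem \ref{rigid}]
Suppose that the singular continuous part $\sigma$ of $\nu$ is nonzero, and define $\xi$ from it. For fixed $k<l$, $X_l$ is the image of $X_k$ under an invertible affine map that is independent of $X_k$. By Lemma \ref{transport} and Fubini's theorem, there is a Borel set $B\subset G$ with $\sigma(B^c)=0$ such that, almost surely, for all $k<l$,
\[
X_k\in B\quad\Longrightarrow\quad\sup_{s\ge0}[\xi_s(X_l)-\xi_s(X_k)]<\infty.
\]
Since this holds for all pairs at once, it holds for $(k,l)=(T,T')$. The law of $(X_T,X_{T'})$ dominates $\sigma\otimes\sigma$. Therefore $\sup_{s\ge0}[\xi_s(y)-\xi_s(x)]<\infty$ for $\sigma\otimes\sigma$-a.e.\ $(x,y)$. By the symmetry of $\sigma\otimes\sigma$, the same holds with $x$ and $y$ exchanged. So there is $y\in G$ such that $\sup_{s\ge0}|\xi_s(x)-\xi_s(y)|<\infty$ for $\sigma$-a.e.\ $x$. This contradicts Lemma \ref{sep} with $s_k=k$ and $b_k=\xi_k(y)$.
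\end{proof}

\section{Regeneration and Harris recurrence of $X_n$}

\noindent\textbf{Definition 1.} A nonempty Borel set $H$ is \textbf{absorbing} if $P(x,H)=1$ for all $x\in H$. The chain is \textbf{Harris recurrent on $H$} if, in addition, there is a nonzero $\sigma$-finite measure $\phi$ on $H$ such that every set of positive $\phi$-measure is hit a.s., at a positive time, from every point of $H$.

\medskip
\noindent\textbf{Definition 2.} A nonzero $\sigma$-finite measure $m$ with $mP=m$ is a \textbf{recurrent invariant measure} if every set of positive $m$-measure is a.s.\ visited infinitely often from $m$-a.e.\ starting point.

\medskip
Under (A1)--(A3), ergodicity makes $\pi$ a recurrent invariant measure. We need two standard facts about a chain that is Harris recurrent on $H$. The first comes from the splitting construction of Athreya and Ney \cite{AN} and Nummelin \cite{Nu}. Both can be found in \cite[Section VII.3]{As}.
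\begin{enumerate}
\item[(H1)] If $X_0\in H$ a.s., the chain is one-dependent regenerative. It is regenerative if $P(x,\cdot)$ dominates a fixed nonzero measure for all $x$ in a set of positive $\phi$-measure. In both cases the cycles have finite mean length if $H$ carries a stationary law.
\item[(H2)] If the chain is aperiodic and $H$ carries a stationary law $\pi$, then $P^n(x,\cdot)\to\pi$ in total variation for all $x\in H$.
\end{enumerate}
Under (A1)--(A3) aperiodicity is automatic. Otherwise $\pi$ conditioned on a cyclic class would be an initial law from which $X_n$ does not converge in law to $\pi$.

Define the jointly Borel functions
\[
p_n(x,y)=\limsup_{j\to\infty}\frac j2\,P^n\big(x,[y-1/j,\,y+1/j]\big).
\]
By the differentiation theorem, $p_n(x,\cdot)$ is a density of the absolutely continuous part of $P^n(x,\cdot)$, and it is infinite almost everywhere with respect to the singular part. Under (A1), $P$ maps absolutely continuous measures to absolutely continuous measures. Hence the masses
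\[
w_n(x)=\int p_n(x,y)\,dy
\]
increase with $n$ to a limit $w(x)\in[0,1]$. We can now state the main result.

\begin{theorem}\label{main}
Let (A1) and (A2) hold.
\begin{enumerate}[(a)]
\item The sequence $\{X_n\}$ is positive recurrent and one-dependent regenerative for some initial law if and only if (A3) holds and
\begin{equation}\label{crit}
\pi\{x:P^n(x,\cdot)\text{ is not singular}\}>0\quad\text{for some }n\ge1.
\end{equation}
\item Suppose that (A3) and \eqref{crit} hold. Then $\pi$ is absolutely continuous, the set $H=\{w=1\}$ is absorbing, $|H^c|=0$, and the chain is Harris recurrent on $H$. The initial laws in (a) are exactly those carried by $H$.
\item The sequence $\{X_n\}$ is positive recurrent and regenerative for some initial law if and only if (A3) holds and there are $\delta>0$ and Borel sets $C,F$, with $\pi(C)>0$ and $|F|>0$, such that
\begin{equation}\label{minor}
\Pb(\rho_1x+\epsilon_1\in A)\ge\delta\,|A\cap F|\quad\text{for all }x\in C\text{ and all Borel }A.
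\end{equation}
In that case every initial law carried by $H$ will do.
\item Under (A3), the chain is Harris recurrent on $\R$ if and only if $\inf_Jw>0$ for some open interval $J$ with $\pi(J)>0$.
\end{enumerate}
\end{theorem}

The proof uses two lemmas. The first gives necessity and rests on Theorem \ref{rigid}. The second gives sufficiency by a classical type of argument; for it and for part (d), compare \cite{Al}.

\begin{lemma}\label{nec}
Let (A1) hold. If $\{X_n\}$ is one-dependent regenerative with a non-atomic regeneration law $\nu$, then $\nu$ is absolutely continuous and $\nu(w>0)=1$.
\end{lemma}

\begin{proof}
The variables $X_{T_1}$ and $X_{T_3}$ are independent with law $\nu$, so $\nu$ is absolutely continuous by Theorem \ref{rigid}. Let $N=\{(x,y):p_n(x,y)=\infty\text{ for some }n\}$. For each $x$ the section $\{y:(x,y)\in N\}$ is Lebesgue null, so $(\nu\otimes\nu)(N)=0$. If $w(x)=0$, this section carries every $P^n(x,\cdot)$. Thus, almost surely, for all $k<l$, $w(X_k)=0$ implies $(X_k,X_l)\in N$. Taking $(k,l)=(T_1,T_3)$ gives $\nu(w=0)\le(\nu\otimes\nu)(N)=0$.
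\end{proof}

\begin{lemma}\label{suf}
Let (A1) hold, and let $m$ be a recurrent invariant measure with $m(w>0)>0$. Then $m$ is absolutely continuous, and the chain is Harris recurrent, with $\phi=m$, on an absorbing set $H$ with $m(H^c)=0$. This set contains every point from which it is reached almost surely.
\end{lemma}

\begin{proof}
Choose $n$ with $m(w_n>0)>0$. Then $m=mP^n$ has a nonzero absolutely continuous part. Let $N$ be a Lebesgue null set carrying the singular part of $m$, so that $m(N^c)>0$. From $m$-a.e.\ point of $N^c$ the chain never enters $N$, because $P$ preserves absolute continuity. Recurrence forces $m(N)=0$, so $m$ has a density $f$.

By invariance, $P^n(x,\{f=0\})=0$ for $m$-a.e.\ $x$. Hence for some $\delta>0$ the set
\[
B=\Big\{x:\int_{\{f>0\}}p_n(x,y)\,dy\ge\delta\Big\}
\]
has positive $m$-measure. Put $H=\{x:\Pb_x(X_k\in B\text{ i.o.})=1\}$. This set is absorbing, has full $m$-measure, and has the last property in the statement.

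Let $m(A)>0$ and $u(x)=\Pb_x(X_k\in A\text{ i.o.})$. Then $u=P^nu$, and $u=1$ holds $m$-a.e. So $u\ge\delta$ on $B$. By L\'evy's zero-one law, $u(X_k)$ converges a.s.\ to the indicator of $\{X_k\in A\text{ i.o.}\}$. From a point of $H$ we have $u(X_k)\ge\delta$ infinitely often, so this indicator equals $1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
\emph{Necessity in (a).} Let $\ell=\E(T_2-T_1)<\infty$ and let $\nu$ be the regeneration law. The cycles $\eta_1,\eta_2,\ldots$ form a stationary ergodic sequence. So for bounded Borel $h$, almost surely,
\[
\frac1n\sum_{k<n}h(X_k,X_{k+1})\longrightarrow\frac1\ell\,\E\sum_{T_1\le k<T_2}h(X_k,X_{k+1}).
\]
The right side is the integral of $h$ against a probability measure on $\R^2$. This is incompatible with $|X_n|\to\infty$ in probability, so (A3) holds. By \eqref{erg}, that probability measure is $\pi(dx)P(x,dy)$. Keeping only the last term of the cycle, we get
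\begin{equation}\label{dom}
\Pb(X_{T_2-1}\in dx,\,X_{T_2}\in dy)\le\ell\,\pi(dx)P(x,dy).
\end{equation}
The second marginals give $\nu\le\ell\pi$. Thus $\nu$ is non-atomic, and Lemma \ref{nec} yields $\pi(w>0)\ge1/\ell$. This is \eqref{crit}.

\emph{Sufficiency in (a), and (b).} Lemma \ref{suf} with $m=\pi$ shows that $\pi$ is absolutely continuous and provides a set $H$. By (H1), every initial law on $H$ gives a positive recurrent one-dependent regenerative sequence. Conversely, for any such sequence we have seen that $\nu\le\ell\pi$. So $X_{T_1}\in H$ a.s., and then $X_0\in H$ a.s.\ by the last assertion of Lemma \ref{suf}.

It remains to show that $|H^c|=0$ and $H=\{w=1\}$. Let $v(x)=\lim_nP^n(x,H)$ be the probability of reaching $H$ from $x$, so that $H=\{v=1\}$. Write $X_\infty=Z_n+\Pi_nY_n$, where $Y_n$ has law $\pi$. For $R>0$,
\[
\int_{-R}^RP^n(x,H^c)\,dx=\E\,\big|\{x\in[-R,R]:X_\infty+\Pi_n(x-Y_n)\notin H\}\big|.
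\]
The quantity under the expectation is at most $2R$. On $\{|Y_n|\le R'\}$ it is also at most
\[
|\Pi_n|^{-1}\,\big|\{y\notin H:|y-X_\infty|\le(R+R')|\Pi_n|\}\big|.
\]
Since $\pi$ is absolutely continuous and $\pi(H)=1$, the point $X_\infty$ is a.s.\ a Lebesgue density point of $H$. As $\Pi_n\to0$, the last bound tends to $0$ a.s. Hence $\int_{-R}^R(1-v)\,dx\le2R\,\Pb(|X_\infty|>R')$ for all $R,R'$, and so $|H^c|=0$.

It follows that $w_n(x)\le P^n(x,H)$, so $w\le v$ and $\{w=1\}\subset H$. For $x\in H$, (H2) and the absolute continuity of $\pi$ give $w(x)=1$.

\emph{Part (c).} Under (A3), condition \eqref{minor} implies \eqref{crit}, and (H1) applies with $\phi=\pi$ and the set $C\cap H$. Conversely, suppose the cycles are independent with finite mean length. We have already shown that (A3) holds. The left side of \eqref{dom} is now a product $\nu'(dx)\nu(dy)$. So $\nu'$ has a density $q$ with respect to $\pi$, and
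\[
P(x,\cdot)\ge\ell^{-1}q(x)\nu(\cdot)\quad\text{for $\pi$-a.e.\ }x.
\]
By Lemma \ref{nec}, $\nu$ has a Lebesgue density $f$. For small $\varepsilon>0$, \eqref{minor} holds with $\delta=\varepsilon^2/\ell$, $F=\{f\ge\varepsilon\}$, and $C$ equal to $\{q\ge\varepsilon\}$ less a $\pi$-null set.

\emph{Part (d).} If the chain is Harris recurrent on $\R$, then $\pi$ is absolutely continuous by (H1), (a) and (b). So $w\equiv1$ by (H2). Conversely, suppose that $w\ge\delta>0$ on $J$. Then \eqref{crit} holds, and $v\ge w\ge\delta$ on $J$. By \eqref{erg}, $J$ is a.s.\ visited infinitely often from every starting point. Since $v(X_k)$ converges to the indicator of the event that $H$ is reached, we get $v\equiv1$. Thus $H=\R$.
\end{proof}

\noindent\textbf{Remark 1.} Theorem \ref{main} contains Theorem 3 of \cite{ASS}. Averaging \eqref{old} over $x\in[c,d]$ shows that $\phi$ is absolutely continuous. A common fixed point $z$ would equal $X_\infty$, lie in $[c,d]$, and have $P(z,\cdot)=\delta_z$. This contradicts \eqref{old}, so (A2) holds. Parts (c) and (d) now apply with $C=J=(c,d)$.

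\medskip
For a discrete multiplier, $\pi$ drops out of the criterion.

\begin{corollary}\label{discrete}
Let (A1)--(A3) hold and let $\rho_1$ take countably many values. The following are equivalent: $\{X_n\}$ is positive recurrent and one-dependent regenerative for some initial law; the chain is Harris recurrent on $\R$; for some $n$ the law of $Z_n$ is not singular.
\end{corollary}

\begin{proof}
Conditioning on $\Pi_n$ writes $P^n(x,\cdot)$ as a countable mixture whose components depend on $x$ only through translations. So $w_n(x)=w_n(0)$ for all $x$. Apply parts (a) and (d) of Theorem \ref{main}.
\end{proof}

For general $\rho_1$ we do not know whether the null set $H^c$ in part (b) can be nonempty. Parts (a) and (c) do describe different classes, as the next example shows.

\medskip
\noindent\textbf{Example 1:} Let $\epsilon_1=\sum_{k\ge1}d_k4^{-k}$, where the $d_k$ are independent and uniform on $\{0,1\}$. Let $\rho_1$ be independent of $\epsilon_1$, with countably many values in $(0,1)$ and an atom at $1/2$. Given $\rho_1=1/2$, the variable $Z_2=\epsilon_1+\epsilon_2/2$ is uniform on $[0,1/2]$. So the chain is Harris recurrent on $\R$. But every $P(x,\cdot)$ is singular. Hence \eqref{old} fails, and no initial law gives i.i.d.\ cycles of finite mean length.

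\medskip
The two lemmas also settle the question for infinite invariant measures. Here nothing is assumed about the mean cycle length.

\begin{theorem}\label{null}
Let (A1) hold and let $m$ be a non-atomic recurrent invariant measure. Suppose that the law of $X_0$ is absolutely continuous with respect to $m$. Then $\{X_n\}$ is one-dependent regenerative if and only if $m(w>0)>0$. In that case $m$ is absolutely continuous.
\end{theorem}

\begin{proof}
Sufficiency and the last assertion follow from Lemma \ref{suf} and (H1). For necessity, the regeneration law satisfies $\nu\le\sum_k\Pb(X_k\in\cdot)\ll m$. So $\nu$ is non-atomic, and Lemma \ref{nec} gives $m(w>0)>0$.
\end{proof}

If instead $m$ has an atom, the visits to that point give i.i.d.\ cycles. Infinite recurrent invariant measures arise in the critical case $\E\log|\rho_1|=0$; see \cite{BBE,PW}.

\medskip
\noindent\textbf{Remark 2.} The proofs of Theorems \ref{rigid} and \ref{null} use the form of \eqref{model} only through Lemma \ref{transport} and the preservation of Lebesgue null sets. Both theorems therefore hold for $X_n=\Psi_n(X_{n-1})$, where the $\Psi_n$ are i.i.d.\ $C^1$ diffeomorphisms of $\R$. They fail for homeomorphisms, as one sees by conjugating a stable Gaussian AR(1) sequence by a homeomorphism that makes its stationary law singular.

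\section{Estimation of the joint distribution of $\rho_1$ and $\epsilon_1$}
The laws $P(x,\cdot)$, for $x$ in a dense subset of $\R$, determine $\mu$ \cite[Theorem 5]{ASS}. A path of the chain, however, reveals them only for $x$ in the support $S$ of $\pi$, which may be a Cantor set. In regression with random coefficients, limited support of the regressor has to be offset by restrictions on the coefficient law; see Gaillac and Gautier \cite{GG}. For \eqref{model} no such restriction is needed.

\begin{theorem}\label{ident}
Let (A1)--(A3) hold, and let $(\rho',\epsilon')$ be any random vector. If $\rho'x+\epsilon'$ has law $P(x,\cdot)$ for $\pi$-a.e.\ $x$, then $(\rho',\epsilon')$ has law $\mu$.
\end{theorem}

The reason is that a large multiplier forces a large support. The following lemma goes back to Guivarc'h and Le Page (see \cite[Section 2.5]{BDM}). We include a proof under our hypotheses. Let $\Gamma$ be the closed semigroup of affine maps that send $S$ into $S$. By stationarity, it contains $x\mapsto ax+b$ for every $(a,b)$ in the support of $\mu$.

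\begin{lemma}\label{support}
Let (A1)--(A3) hold and $\Pb(|\rho_1|>1)>0$. Then $S$ contains a half-line. If also $\Pb(\rho_1<0)>0$, then $S=\R$.
\end{lemma}

\begin{proof}
By composing an expanding map with itself, we find $g\in\Gamma$ with slope $a>1$. Let $p$ be its fixed point. The maps $x\mapsto Z_n+\Pi_nx$ lie in $\Gamma$ a.s. Their slopes are nonzero and tend to $0$, and their fixed points tend to $X_\infty$, which a.s.\ differs from $p$. Composing one of them with itself gives $h\in\Gamma$ with slope $b\in(0,1)$ and fixed point $q\ne p$. Iterating $h$ shows that $q\in S$.

Change coordinates affinely so that $p=0$ and $q=1$. Choose integers $k_j,n_j\to\infty$ with $a^{k_j}b^{n_j}\to1$. Then
\[
h^{n_j}(g^{k_j}(x))=a^{k_j}b^{n_j}x+1-b^{n_j}\longrightarrow x+1,
\]
so $S$ contains all positive integers. Applying $h^n$, it contains $1+kb^n$ for all integers $k,n\ge0$. Being closed, it contains $[1,\infty)$.

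If $\Gamma$ has a map of negative slope, then $S$ contains half-lines in both directions, so the open set $S^c$ is bounded. Since $S^c\subset h^n(S^c)$ for all $n$, it is empty.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ident}]
For $t>0$ put
\[
\Delta_t(x)=\E e^{it(\rho_1x+\epsilon_1)}-\E e^{it(\rho'x+\epsilon')}.
\]
By continuity, the hypothesis holds for all $x\in S$, so $\Delta_t=0$ on $S$. It suffices to prove that $\Delta_t=0$ on $\R$. For then the two joint characteristic functions agree on an open half-plane, and hence everywhere by conjugation and continuity.

Suppose first that $S$ is bounded, and take distinct $x,y\in S$. Both $\rho'x+\epsilon'$ and $\rho'y+\epsilon'$ lie in $S$ a.s. So $\rho'$ is bounded, and likewise $\rho_1$. If $S$ is unbounded, we divide by $x$ and let $|x|\to\infty$ in $S$ to see that $\rho'$ and $\rho_1$ have the same law. This leaves two cases.

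If $\rho_1$ and $\rho'$ are both bounded, then $\Delta_t$ is entire. Since $\pi$ is non-atomic, $S$ has a finite accumulation point. Hence $\Delta_t\equiv0$.

Otherwise $\rho_1$ and $\rho'$ have the same unbounded law, and Lemma \ref{support} applies. If $\Pb(\rho_1<0)>0$, then $S=\R$ and we are done. If not, both multipliers are positive. Then $\Delta_t$ is holomorphic in the upper half-plane and continuous on its closure. It vanishes on a real half-line, so it vanishes identically by the reflection principle.
\end{proof}

We turn this into an estimator by the minimum distance method, which Beran and Millar \cite{BM} used for regression with random coefficients. Let $d$ be the Prokhorov metric on probability measures on $\R^2$, and fix a $d$-dense sequence $\gamma_1,\gamma_2,\ldots$. For laws $\tau$ on $\R$ and $\gamma$ on $\R^2$, let $\Phi(\tau,\gamma)$ be the law of $(X,AX+B)$, where $X\sim\tau$ and $(A,B)\sim\gamma$ are independent. The map $\Phi$ is jointly weakly continuous. Let $\pi_n$ be the first marginal of the empirical measure $L_n$ in \eqref{erg}. Define $\hat\mu_n=\gamma_i$, where $i$ is the least index in $\{1,\ldots,n\}$ that minimizes $d(L_n,\Phi(\pi_n,\gamma_i))$.

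\begin{theorem}\label{estimate}
Let (A1)--(A3) hold. For every initial law, $\hat\mu_n\to\mu$ weakly with probability $1$.
\end{theorem}

\begin{proof}
Fix a path on which \eqref{erg} holds, so that $L_n\to\Phi(\pi,\mu)$ and $\pi_n\to\pi$. By minimality and continuity,
\[
\limsup_nd\big(L_n,\Phi(\pi_n,\hat\mu_n)\big)\le\inf_id\big(\Phi(\pi,\mu),\Phi(\pi,\gamma_i)\big)=0.
\]
Hence $\Phi(\pi_n,\hat\mu_n)\to\Phi(\pi,\mu)$.

Next choose bounded open intervals $J_1,J_2$ at positive distance, both meeting $S$. There is $\delta>0$ such that $\pi_n(J_1),\pi_n(J_2)\ge\delta$ for large $n$. For each $M$ the set
\[
K_M=\Big\{(a,b):\inf_{x\in J_i}|ax+b|\le M\text{ for }i=1,2\Big\}
\]
is bounded. For $(a,b)\notin K_M$ we have $|ax+b|>M$ throughout $J_1$ or throughout $J_2$. So for large $n$ and all $M$,
\[
\delta\,\hat\mu_n(K_M^c)\le\Phi(\pi_n,\hat\mu_n)\{(x,y):|y|>M\}.
\]
Thus $\{\hat\mu_n\}$ is tight. Any limit point $\mu'$ satisfies $\Phi(\pi,\mu')=\Phi(\pi,\mu)$. Conditioning on the first coordinate and applying Theorem \ref{ident} gives $\mu'=\mu$.
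\end{proof}

Weak convergence gives the following at once.

\begin{corollary}
Under (A1)--(A3), with probability $1$ the characteristic function of $\hat\mu_n$ converges to that of $(\rho_1,\epsilon_1)$, uniformly on compact subsets of $\R^2$.
\end{corollary}

Corollary 1 of \cite{ASS} recovers the two marginal characteristic functions as iterated limits. It assumes independence of $\rho_1$ and $\epsilon_1$, a local condition on $\pi$, and, for $\rho_1$, that the characteristic function of $\epsilon_1$ has no zeros. None of these assumptions is needed here, and the only limit is in the sample size.

\section{Appendix}
\begin{proof}[Proof of Theorem \ref{mixing}]
Let $X_0\sim\pi$. Suppose that $\pi$ is singular and $\alpha(n)\to0$, and define $\xi$ from $\sigma=\pi$. Put $\theta_n=-\log|\Pi_n|$. By Lemma \ref{transport} and Fubini's theorem, almost surely
\[
c_n=\lim_{s\to\infty}[\xi_{s+\theta_n}(X_n)-\xi_s(X_0)]\in[-\infty,\infty),\qquad
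V_n=\sup_{s\ge0}[\xi_s(X_n)-\xi_s(X_0)]<\infty.
\]
We shall average out the shifts $\theta_n$ and $c_n$ to obtain almost invariant sets, as is done for amenable group actions (compare \cite{Sc}).

\emph{Step 1: $c_n$ is finite.} Let $m_s$ be a median of $\xi_s$ under $\pi$. For $s\ge0$ and $L>0$,
\[
\Pb(V_n\ge L)\ge\Pb\big(\xi_s(X_0)\le m_s,\ \xi_s(X_n)\ge m_s+L\big)\ge\tfrac12\pi(\xi_s\ge m_s+L)-\alpha(n).
\]
The event $\{\xi_s(X_0)\le m_s-L,\ \xi_s(X_n)\ge m_s\}$ gives the same bound for the lower tail. Therefore
\[
\sup_{s\ge0}\pi(|\xi_s-m_s|\ge L)\le4\Pb(V_n\ge L)+4\alpha(n).
\]
Letting $L\to\infty$ and then $n\to\infty$ shows that $\{\xi_s-m_s\}_{s\ge0}$ is tight under $\pi$. So for each $n$ the family $\{\xi_s(X_n)-\xi_s(X_0)\}_{s\ge0}$ is tight. On $\{c_n=-\infty\}$ it tends to $-\infty$, by the Lipschitz property. Hence $c_n$ is finite a.s.

\emph{Step 2: averaging.} Fix $n$ and $\delta\in(0,1/4)$. The errors
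\[
e(s)=\sup_{u\ge s}|\xi_{u+\theta_n}(X_n)-\xi_u(X_0)-c_n|
\]
tend to $0$ a.s.\ as $s\to\infty$. Choose $L$ with $\Pb(|\theta_n|+|c_n|>\delta L)\le\delta$. Then choose $s_k\to\infty$ with $\Pb(e(s_k-L)>\delta2^{-k})\le\delta2^{-k}$ for $k\ge1$. The event
\[
\Omega_1=\Big\{|\theta_n|+|c_n|\le\delta L,\ \sum_{k\ge1}e(s_k-L)\le\delta\Big\}
\]
has probability at least $1-2\delta$. Let $X,X'$ be independent with law $\pi$. By Lemma \ref{sep} and Fubini's theorem, there is $K$ such that
\[
\Omega_2=\Big\{\max_{k\le K}|\xi_{s_k}(X)-\xi_{s_k}(X')|>4L+1\Big\}
\]
has probability at least $1-\delta$.

Take independent variables $U,W$ uniform on $[-L,L]$ and $N_1,\ldots,N_K$ uniform on $[0,1]$. For $x\in G$, let $f_x$ be the density on $\R^K$ of
\[
\big(\xi_{s_k+U}(x)+W+N_k\big)_{k\le K},
\]
and put $\mathrm{tv}(x,y)=\frac12\int|f_x-f_y|$. The $k$th coordinate lies in $\xi_{s_k}(x)+[-2L,2L+1]$, so $\mathrm{tv}(X,X')=1$ on $\Omega_2$.

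Now fix an outcome in $\Omega_1$. In the definition of $f_{X_n}$, replace $(U,W)$ by $(U+\theta_n,W-c_n)$. This changes the law by at most $\delta/2$ in total variation. Given $(U,W)$, the resulting vector and the one defining $f_{X_0}$ are uniform on unit cubes. These cubes differ by a translation of $\ell^1$-norm at most $\sum_ke(s_k-L)\le\delta$, which costs at most $\delta$ in total variation. Hence $\mathrm{tv}(X_0,X_n)\le2\delta$ on $\Omega_1$.

\emph{Step 3: from densities to sets.} We use a standard correlated sampling device (compare \cite{KT}). Take an independent Poisson process of points $(z,u,t)$ in $\R^K\times(0,\infty)^2$ with Lebesgue intensity, and give the points independent fair signs. Among the points with $u<f_x(z)$, select the one with least $t$, and let $h(x)$ be its sign. For each $x\in G$ this is defined a.s. Put $h(x)=1$ where it is undefined.

The same point is selected for $x$ and $y$ with probability $\int\min(f_x,f_y)/\int\max(f_x,f_y)$. Otherwise the two signs are independent. Thus
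\[
\kappa(x,y):=\E[h(x)h(y)]=\frac{1-\mathrm{tv}(x,y)}{1+\mathrm{tv}(x,y)}.
\]
Each realization of $h$ is a Borel function with values $\pm1$. For such a function the covariance of $h(X_0)$ and $h(X_n)$ is at most $4\alpha(n)$. Averaging over $h$ gives
\[
4\alpha(n)\ge\E\kappa(X_0,X_n)-\E\kappa(X,X')\ge(1-2\delta)(1-4\delta)-\delta.
\]
Letting $\delta\to0$, we get $\alpha(n)\ge1/4$ for every $n$. This contradicts $\alpha(n)\to0$. The last assertion of the theorem follows from Theorem \ref{known}(a).
\end{proof}

\end{document}
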